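\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Deep MIMO Detection at the Minimax Rate\\ under Unknown Monotone Receiver Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-driven deep learning (DL) detector for multiple-input multiple-output (MIMO) systems is known to converge to the maximum a posteriori (MAP) detector. The available guarantee, however, gives no network size and needs a number of samples that is exponential in the number of transmit antennas and inversely quadratic in the target error. In this paper, we determine the optimal rate. We consider $d_t$ transmit antennas, $d_r$ receive antennas and signal-to-noise ratio (SNR) $\rho$, and let every receive branch apply its own unknown monotone distortion, such as clipping, compression or an arbitrary quantizer. A rectified linear unit (ReLU) network that reads the ranks of the received signal and is trained by maximum likelihood on $n$ samples learns the full symbol posterior with squared Hellinger error $d_r(d_t+\sqrt{\rho})/n$, up to logarithmic factors. An ensemble of such networks attains the same rate in Kullback--Leibler (KL) divergence. The bounds are uniform over all channels and distortions, and they cover time-invariant channels without channel state information (CSI) as well as time-varying channels with CSI. For QPSK, time-invariant channels and $\rho\le 4^{d_t}$, we prove a lower bound for all learning rules that matches up to logarithmic factors. We also prove that no uniform rate exists once a distortion may change direction a single time.
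\end{abstract}

\section{Introduction}
The MAP detector minimizes the error probability of a MIMO link, but it has to know the law of the received signal. Amplifiers compress, converters clip and quantize, and these effects differ between antennas and are seldom known exactly. This motivates detectors that are learned from pilots. Model-driven detectors unfold an algorithm designed for a given channel model~\cite{samuel}. Data-driven detectors learn the posterior, or its factors, from examples, and have been applied to unknown nonlinear hardware~\cite{jeon,viterbinet,gao}. The basic question about them is how many examples they need.

Hu, Gao, Zhang, Li and Xu~\cite{hu} analyzed a ReLU network with one softmax output for each of the $M$ possible symbol vectors, trained by maximum likelihood. Their main result \cite[Theorems~1 and~2, Corollary~1]{hu} is that the KL divergence between the true and the learned posterior can be made arbitrarily small. Their approximation theorem does not bound the network size. To reach generalization error $\varepsilon$, their bound needs at least $d_s\alpha^{2(l+1)}/\varepsilon^2$ samples. Here $l$ is the depth, $d_s\ge M$ is the number of parameters, and $\alpha\ge M$ is the largest layer size times the weight bound. Since $M$ is exponential in $d_t$, so is this sample size.

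Later work has sharpened parts of the picture. Yi \emph{et al.}~\cite{yi} give Rademacher bounds for interference-cancellation networks, and \cite{weinberger,tsvieli} give generalization bounds for learned decoders. These results compare test and training performance within a chosen class. Bos and Schmidt-Hieber~\cite{bos} and Yara and Terada~\cite{yara} prove fast oracle inequalities for softmax networks. Their rates for smooth posteriors are nonparametric, and the bound in~\cite{bos} grows polynomially with the number of classes. Zhou and Huo~\cite{zhou} obtain excess risk $n^{-(q+1)/(q+2)}$, up to logarithms, for two undistorted Gaussian mixtures with noise exponent $q$.

The use of ranks to remove unknown monotone transformations comes from semiparametric statistics. It underlies the two-class discriminant rules of \cite{lin,mai,zhao,chung} and the extended rank likelihood for data with ties~\cite{hoff,hoffbasu}. The two-class rules invert a Gaussian distribution function. In MIMO detection a class is typically never seen in training, and each received coordinate comes from an unknown Gaussian mixture that can have many separated modes. To our knowledge, no earlier work gives the optimal sample size in this setting.

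In this paper, we change the detector of~\cite{hu} in two ways. The received signal is replaced by its ranks within a reference set, and the $M$ outputs share their weights. The training criterion remains the likelihood. Our contributions are as follows.
\begin{itemize}
\item We prove that a network with $\tilde O(d_r(d_t+\sqrt\rho))$ nonzero parameters learns the posterior with squared Hellinger error
\begin{align}\label{rate}
\tilde O\Big(\frac{d_r(d_t+\sqrt\rho)}{n}\Big)
\end{align}
and exponentially small failure probability. An ensemble attains~\eqref{rate} in expected KL divergence. The receiver distortions need no smoothness, no invertibility and no bound on the number of quantization levels.
\item We prove that both terms of~\eqref{rate} are unavoidable, up to logarithmic factors, for any learning rule (QPSK, $\rho\le4^{d_t}$). The term $d_rd_t$ is the cost of the unknown channel, and $d_r\sqrt\rho$ is the cost of the unknown receiver.
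\item We show why the assumption and the two changes are needed. A single fold in a distortion rules out every uniform rate. Untied outputs trained symmetrically need $\Omega(M)$ samples. Without a data-dependent input layer, the usual oracle inequalities cannot give a rate better than $n^{-2/3}$.
\end{itemize}
The results concern the amount of training data and the number of parameters. As in~\cite{hu}, detection evaluates $M$ outputs, and we do not claim that the likelihood can be maximized efficiently.

Section~\ref{sec-model} sets up the system model. Section~\ref{sec-dl} defines and analyzes the detector, Section~\ref{sec-lower} gives the lower bounds, and Section~\ref{sec-con} concludes. The proofs are in the appendices.

\textit{Notations}: We write $\Lambda=\ln n$, and $\tilde O$ hides powers of $\Lambda$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$. We write $y_+=\max\{y,0\}$, $\cl(y)=y_+-(y-1)_+$, and $[y]_B$ for entrywise clipping to $[-B,B]$. For finite measures, $\dH^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Positive constants $c,C,C_0,\ldots$ depend at most on the constellation size, and $c,C$ may change between lines. In the upper bounds, $n$ exceeds such a constant.

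\section{MIMO Detection with Unknown Hardware}\label{sec-model}
This section describes the signal model and the measures of distance from the MAP detector.

\subsection{System Model}
We use the real-valued form of the complex system. The symbol vector $\bs$ is uniform on $\mathbb S^{2d_t}$, and $M=|\mathbb S|^{2d_t}$. The receiver may have side information $\bv$ that is independent of $\bs$. Thus $\bv$ is empty without CSI, and $\bv=\bH$ with CSI. There are $N=2d_r$ real receive branches, and branch $j$ outputs
\begin{align}\label{model}
x_j=f_j(z_j),\qquad z_j=a_j(\bs,\bv)+\xi_j .
\end{align}
The $\xi_j$ are independent standard normal variables, independent of $(\bs,\bv)$. Unknown noise levels are absorbed into $a_j$ and $f_j$. A linear transmitter gives $\mathbf a=\bH\bs$, and a distorting one gives $\mathbf a=\bH\mathbf f_{\mathrm{nlt}}(\bs)$.

Let $\mathbf e(\bs)\in\{0,1\}^{d_t|\mathbb S|^2}$ be the concatenation of the one-hot codes of the $d_t$ complex symbols. We make three assumptions.
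\begin{itemize}
\item[(A1)] Each $f_j:\R\to\R$ is monotone, not necessarily strictly.
\item[(A2)] For some $\rho\ge1$, $\Prob(|a_j|>t)\le2e^{-t^2/(2\rho)}$ for all $j$ and $t>0$.
\item[(A3)] Some ReLU network with at most $\Lambda^2$ hidden layers and $W_0$ nonzero parameters, each bounded by $n^2$, maps $(\mathbf e(\bs),[\bv]_n)$ to a vector $\tilde{\mathbf a}$ with $\E|\tilde a_j-a_j|\le1/n$ for all $j$.
\end{itemize}
For a fixed $\bH$ and a linear transmitter with a standard QAM constellation, Hoeffding's inequality gives (A2) with $\rho$ of the order of one plus the largest branch SNR. Section~\ref{sec-csi} verifies (A3) with $W_0\le Cd_td_r$ for the usual channels. The detector knows only upper bounds on $\rho$ and $W_0$. Throughout, $d_t$, $d_r$ and the dimension of $\bv$ are at most $n$.

\subsection{MAP Detection and Performance Measures}
Let $p_o(\bs|\bx,\bv)$ be the true posterior. For another conditional distribution $p$, define
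\begin{align}
\DKL(p_o,p)=\E\sum_{\bs}p_o\ln\frac{p_o}{p},\qquad
\gamma^2(p_o,p)=\frac12\E\sum_{\bs}(\sqrt{p_o}-\sqrt p)^2,
\end{align}
where the expectations are over $(\bx,\bv)$. One always has $2\gamma^2\le\DKL$. In the other direction, probability measures with $d\mu/d\mu'\le V$ satisfy~\cite{birge}
\begin{align}\label{klh}
\KL(\mu\|\mu')\le(2+\ln V)\,\dH^2(\mu,\mu').
\end{align}
For $0<\lambda<1$, let $p^\lambda=(1-\lambda)p+\lambda/M$, which has the same maximizer as $p$. We have $p_o/p^\lambda\le M/\lambda$. Also $\gamma^2=1-\E\sum_{\bs}\sqrt{p_op}$ increases by at most $\lambda$ when $p$ is replaced by $p^\lambda$. Hence
\begin{align}\label{smooth}
\DKL(p_o,p^\lambda)\le2\big(2+\ln(M/\lambda)\big)\big(\gamma^2(p_o,p)+\lambda\big).
\end{align}

Fix a cost with values in $[0,1]$, such as block error or bit-error rate. Let $\Err(p)$ be the true mean cost of the decision that is optimal for $p$, so that $\Err(p_o)$ is the MAP performance. The square root of the mean cost of any decision is the $L^2$ norm of $\sqrt{\text{cost}\cdot p_o}$. It therefore changes by at most $\sqrt2\gamma$ when $p_o$ is replaced by $p$. Applying this to both decisions gives the following known type of bound (cf.~\cite{foster}):
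\begin{align}\label{err}
\sqrt{\Err(p)}\le\sqrt{\Err(p_o)}+2\sqrt2\,\gamma(p_o,p).
\end{align}

\section{Data-driven DL Detector}\label{sec-dl}
We now define the detector, bound its approximation and generalization errors, and apply the bounds to channels without and with CSI.

\subsection{Basic Setting}
The detector receives two independent sets of i.i.d.\ samples. The \emph{reference set} consists of $n$ received vectors $\bx'_1,\ldots,\bx'_n$, whose symbols need not be known. The \emph{training set} is $\cZ=\{(\bx_m,\bv_m,\bs_m)\}_{m=1}^n$.

The input layer has no trainable parameters. It replaces $x_j$ by the two ranks
\begin{align}
k_j^-=\#\{m:x'_{mj}<x_j\},\qquad k_j^+=\#\{m:x'_{mj}\le x_j\},
\end{align}
which differ only when there are ties. A ReLU network $S_{\bt}$ with scalar output then scores each candidate symbol vector, as in energy-based models~\cite{lecun}:
\begin{align}
p_{\bt}(\bs|\bx,\bv)\propto\exp S_{\bt}\big(\mathbf k^-/n,\ \mathbf k^+/n,\ [\bv]_n,\ \mathbf e(\bs)\big).
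\end{align}
Equivalently, this is a ReLU network with $M$ softmax outputs and tied weights.

For $W\le n$ and a sufficiently large constant $C_0$, let $\Theta(W)$ consist of all networks with at most $C_0\Lambda^2$ hidden layers of at most $W$ neurons each, and with at most $W$ nonzero parameters, each bounded by $n^{C_0}$. Let
$J_{\cZ}(\bt)=\frac1n\sum_m\ln p_{\bt}(\bs_m|\bx_m,\bv_m)$.
The \emph{trained detector} is any $\bt_{\cZ}\in\Theta(W)$ with
\begin{align}
J_{\cZ}(\bt_{\cZ})\ge\sup_{\bt\in\Theta(W)}J_{\cZ}(\bt)-\varepsilon_{\mathrm{opt}}.
\end{align}

Appendix~\ref{app-gen} constructs a fixed finite set $\mathcal G\subset\Theta(W)$ with $\ln|\mathcal G|\le CW\Lambda^3$ that approximates every score $S_{\bt}$ uniformly within $1/n$. The \emph{ensemble detector} is the progressive mixture~\cite{yangbarron}
\begin{align}
\bar p=\frac1n\sum_{m=0}^{n-1}\sum_{\bt\in\mathcal G}\varpi_m(\bt)\,p_{\bt},\qquad
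\varpi_m(\bt)\propto\prod_{i=1}^m p_{\bt}(\bs_i|\bx_i,\bv_i),
\end{align}
where each $\varpi_m$ sums to one. All divergences below are evaluated on a fresh test sample, with the reference and training sets held fixed.

\subsection{Performance Analysis}
Let $P_j$ be the law of $z_j$, and let $P_{j,n}$ be the empirical law of the unobserved values $z'_{1j},\ldots,z'_{nj}$ behind the reference set. The quality of the reference set is measured by
\begin{align}
\Delta_j=\max\Big\{n^{-1/2},\ \sup_{I\text{ interval}}\big|\sqrt{P_{j,n}(I)}-\sqrt{P_j(I)}\big|\Big\}.
\end{align}
By the Vapnik--Chervonenkis relative deviation inequality~\cite[Theorem~5.1]{bbl}, with probability at least $1-\eta$ all intervals satisfy
$|P_{j,n}(I)-P_j(I)|^2\le Cn^{-1}\ln(n/\eta)\max\{P_{j,n}(I),P_j(I)\}$. Therefore
\begin{align}\label{vc}
\Prob\big(\Delta_j^2>C\ln(n/\eta)/n\big)\le\eta,\qquad \E\Delta_j^2\le C\Lambda/n .
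\end{align}

The central step is the next lemma, whose proof is given in Appendix~\ref{app-lemma}. It concerns one branch, so we omit $j$ and write $p(\cdot|a)$ for the law of $f(a+\xi)$.

\begin{lemma}\label{lem}
Assume (A1), (A2) and $\sqrt\rho\,\Lambda^3\le n$. For almost every reference set, there are a number $B>0$, a finite measure $\mu$ on $\R$ and a function $\ell(k^-,k^+,b)$ with the following properties.
\begin{itemize}
\item[(i)] For each $b\in\R$, $q(dx|b)=e^{\ell(k^-(x),k^+(x),b)}\mu(dx)$ is a probability measure. Moreover, $|\ell|\le C\Lambda$ and $|\partial_b\ell|\le C\sqrt\Lambda$.
\item[(ii)] $\E_a\,\KL\big(p(\cdot|a)\,\|\,q(\cdot|[a]_B)\big)\le C\sqrt\rho\,\Lambda^2\Delta^2$.
\item[(iii)] A ReLU network with at most $C\Lambda^2$ layers and $C\sqrt\rho\,\Lambda^3$ nonzero parameters, each bounded by $n^C$, computes $\ell(k^-,k^+,[b]_B)$ within $1/n$ for all integers $0\le k^-\le k^+\le n$ and all $b\in\R$.
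\end{itemize}
\end{lemma}

The measure $\mu$ is as irregular as $f$. It does not depend on the symbols, so it cancels from the posterior and never has to be learned. For a sufficiently large constant $C_1$, put
\begin{align}
W_*=C_1\big(W_0+d_t+d_r\sqrt\rho\,\Lambda^3\big).
\end{align}
Combining the branches bounds the approximation error, as shown in Appendix~\ref{app-approx}.

\begin{theorem}\label{th1}
Assume (A1)--(A3) and $W_*\le W\le n$. For almost every reference set, there is $\bt_*\in\Theta(W)$ such that $p_{\bt_*}\ge e^{-C(d_t+d_r\Lambda)}$ and
\begin{align}
\DKL(p_o,p_{\bt_*})\le C\sqrt\rho\,\Lambda^2\sum_{j=1}^N\Delta_j^2 .
\end{align}
\end{theorem}

\begin{remark}\label{rem-barrier}
By~\eqref{vc}, the approximation error is $\tilde O(d_r\sqrt\rho/n)$, although the network size grows only polylogarithmically with $n$. No class of posteriors fixed before seeing data has this property. Take one branch with $z=s+\xi$ and $s=\pm1$, so that $p_o(1|x)=1/(1+e^{-2f^{-1}(x)})$. On $[0,1]$, let $f^{-1}$ be the identity plus any subset of $1/\delta$ disjoint tents of width $\delta$ and slope $1/2$. By the Varshamov--Gilbert bound~\cite{tsybakov}, this gives $e^{c/\delta}$ posteriors that are $c\delta$-separated in $L^2[0,1]$. The density of $x$ is bounded below on $[0,1]$. Hence a set of functions that approximates all monotone distortions within KL error $\varepsilon$ has log-cardinality at least $c\varepsilon^{-1/2}$. A bound of the form ``approximation error plus entropy$/n$'', as in~\cite{bos}, is then at least $cn^{-2/3}$. The rank layer removes this obstacle.
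\end{remark}

The generalization bound needs no assumption on the data. Its proof, in Appendix~\ref{app-gen}, uses standard likelihood arguments~\cite{zhang,yangbarron}, and closely related inequalities appear in~\cite{bos,yara}.

\begin{theorem}\label{th2}
Let $(\bx,\bv,\bs)$ have any joint law. Fix the reference set, $\eta\in(0,1)$, and $\bt\in\Theta(W)$ with $p_{\bt}\ge e^{-V}$ for some $V\ge1$. With probability at least $1-\eta$ over $\cZ$,
\begin{align}\label{gen1}
\gamma^2(p_o,p_{\bt_{\cZ}})\le2\DKL(p_o,p_{\bt})+\frac{\varepsilon_{\mathrm{opt}}}2+C\,\frac{W\Lambda^3+V\ln(2/\eta)}n .
\end{align}
Moreover,
\begin{align}\label{gen2}
\E_{\cZ}\DKL(p_o,\bar p)\le\DKL(p_o,p_{\bt})+CW\Lambda^3/n .
\end{align}
\end{theorem}

Theorems~\ref{th1} and~\ref{th2} yield our main result, which is proved in Appendix~\ref{app-main}.

\begin{theorem}\label{th3}
Assume (A1)--(A3), $W_*\le W\le n$ and $\varepsilon_{\mathrm{opt}}\le1/n$. For $\eta\in(0,1)$, let $\varepsilon_n=W\Lambda^2\ln(n/\eta)/n$. With probability at least $1-\eta$ over the reference and training sets,
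\begin{align}
\gamma^2(p_o,p_{\bt_{\cZ}})&\le C\varepsilon_n,\label{main1}\\
\DKL(p_o,p^{\lambda}_{\bt_{\cZ}})&\le C(d_t+\Lambda)\,\varepsilon_n\qquad\text{for }\lambda=1/n,\label{main2}\\
\Err(p_{\bt_{\cZ}})&\le\Err(p_o)+C\sqrt{\Err(p_o)\,\varepsilon_n}+C\varepsilon_n .\label{main3}
\end{align}
The ensemble detector satisfies
\begin{align}\label{main4}
\E\,\DKL(p_o,\bar p)\le CW\Lambda^3/n .
\end{align}
\end{theorem}

\begin{remark}
Compared with~\cite{hu}, the network size is explicit, the rate is $1/n$ in place of $1/\sqrt n$, and the factors that are exponential in $d_t$ and in the depth are gone. The failure probability decays exponentially instead of as $1/n$. In KL divergence, our bound for a single network loses a factor $d_t+\Lambda$ against the ensemble.
\end{remark}

Outside the model~\eqref{model}, the detector keeps the qualitative guarantee of \cite[Corollary~1]{hu}, without the integrability conditions imposed there. The proof is also in Appendix~\ref{app-main}.

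\begin{corollary}\label{cor1}
Fix any joint law of $(\bx,\bv,\bs)$. Let $n\to\infty$ with $W\to\infty$, $W\Lambda^3/n\to0$ and $\varepsilon_{\mathrm{opt}}\to0$. Then $\E\,\DKL(p_o,\bar p)\to0$. For every $\varepsilon>0$, there is $\lambda>0$ such that $\Prob(\DKL(p_o,p^\lambda_{\bt_{\cZ}})>\varepsilon)\to0$.
\end{corollary}

\subsection{Channels without and with CSI}\label{sec-csi}
It remains to verify (A3). We assume (A2) and $d_t+\sqrt\rho\,\Lambda^3\le n/2$, which is implied by $W_*\le n$. Let $\mathbf f_{\mathrm{nlt}}$ apply an arbitrary unknown map to the complex symbol of each transmit antenna. This includes linear transmitters, amplifier distortion and I/Q imbalance at the transmitter.

\subsubsection{Time-invariant Channel without CSI}
Here $a_j=\sum_{i=1}^{d_t}u_{ji}(\bs_i)$, where $\bs_i$ is the symbol of antenna $i$. This is an affine function of $\mathbf e(\bs)$, so $W_0\le Cd_td_r$. Assumption (A2) gives $\E a_j^2\le4\rho$. After each $u_{ji}$ is centered, all coefficients are therefore at most $2|\mathbb S|\sqrt\rho\le n^2$.

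\subsubsection{Time-varying Channel with CSI}
Let $\bv=\bH$, and scale $\mathbf f_{\mathrm{nlt}}$ so that its entries lie in $[-1,1]$. The fading law may be unknown and correlated. We only require that the entries of $\bH$ obey the tail bound in (A2). For $|h|\le n$ and $e\in\{0,1\}$,
\begin{align}
he=(h-n+ne)_+-(-h-n+ne)_+ .
\end{align}
Thus one hidden layer with $Cd_td_r$ parameters computes $[\bH]_n\mathbf f_{\mathrm{nlt}}(\bs)$ exactly. Clipping changes each $a_j$ by at most $2d_t\int_n^\infty2e^{-t^2/(2\rho)}dt\le1/n$ in mean.

Substituting $W_0\le Cd_td_r$ into Theorem~\ref{th3} gives the rate announced in~\eqref{rate}.

\begin{corollary}\label{cor2}
In both cases, assume (A1) and (A2), and take $W=W_*\le n$ and $\varepsilon_{\mathrm{opt}}\le1/n$. Then $W\le Cd_r(d_t+\sqrt\rho)\Lambda^3$ and, with probability at least $1-\eta$,
\begin{align}
\gamma^2(p_o,p_{\bt_{\cZ}})\le C\,\frac{d_r(d_t+\sqrt\rho)\,\Lambda^5\ln(n/\eta)}n .
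\end{align}
Moreover, $\E\,\DKL(p_o,\bar p)\le Cd_r(d_t+\sqrt\rho)\Lambda^6/n$.
\end{corollary}

\begin{remark}
By~\eqref{main3}, for $0<\epsilon\le1$, the bit-error rate is within a factor $1+\epsilon$ of the MAP value after $\tilde O\big(d_r(d_t+\sqrt\rho)/(\epsilon^2\Err(p_o))\big)$ samples. For a fixed SNR and target error rate, this is nearly proportional to the number of channel coefficients. Almost all symbol vectors of a large system are then absent from the training set.
\end{remark}

\section{Limits of Data-driven Detection}\label{sec-lower}
We now show that the rate cannot be improved beyond logarithmic factors. Let the constellation be QPSK, so that $\mathbb S=\{\pm1\}$. Let $\mathcal C(\rho)$ be the class of time-invariant systems with $\mathbf a=\bH\bs$ that satisfy (A1) and (A2), where $\bH$ is the real form of a complex matrix. For a class $\mathcal C$, define
\begin{align}
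\mathcal R_n(\mathcal C)=\inf_{\hat p}\sup_{\mathcal C}\E\,\gamma^2(p_o,\hat p).
\end{align}
The infimum is over all possibly randomized rules that use $n$ labeled samples. Appendix~\ref{app-lower} establishes the following bounds.

\begin{theorem}\label{th4}
For all $n,d_t,d_r\ge1$ and $\rho\ge1$, the following hold.
\begin{itemize}
\item[(a)] $\mathcal R_n(\mathcal C(\rho))\ge c\min\{1,d_rd_t/n\}$. This holds even if all $f_j$ are known to be the identity.
\item[(b)] $\displaystyle\mathcal R_n(\mathcal C(\rho))\ge\frac{c}{\ln^{5/2}(2d_r)}\min\Big\{1,\frac{d_r\min\{\sqrt\rho,2^{d_t}\}}n\Big\}$.
\item[(c)] Let $\mathcal C_{\mathrm{fold}}$ consist of the systems with $d_t=d_r=1$ and $\bH=\mathbf I$ whose distortions are Lipschitz, decreasing on $(-\infty,0]$ and increasing on $[0,\infty)$. Then $\mathcal R_n(\mathcal C_{\mathrm{fold}})\ge c$.
\end{itemize}
\end{theorem}

\begin{remark}
Since $\DKL\ge2\gamma^2$, the same bounds hold for the KL divergence. Suppose that $\rho\le4^{d_t}$ and $n\ge Cd_r(d_t+\sqrt\rho)\Lambda^3$. Then Corollary~\ref{cor2} and Theorem~\ref{th4} show that the minimax risk over $\mathcal C(\rho)$ is $d_r(d_t+\sqrt\rho)/n$ in both divergences, up to powers of $\ln n$. Part (c) shows that (A1) cannot be relaxed even to two monotone pieces.
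\end{remark}

\begin{remark}
Some form of structure on the outputs is also necessary, by a symmetry argument of the kind used in~\cite{li}. Suppose that relabeling the $M$ classes in the training set relabels the law of the decisions in the same way. This holds for a network with $M$ untied outputs trained by gradient descent from an i.i.d.\ initialization. If $r\le n<M$ classes have been seen, each unseen class is chosen with probability at most $1/(M-r)$, whatever the input. The probability of correct block detection is thus at most $r/M+1/M\le(n+1)/M$, at every SNR.
\end{remark}

\section{Conclusions}\label{sec-con}
With a rank layer and tied outputs, a data-driven ReLU detector approaches the MAP detector at the rate $d_r(d_t+\sqrt\rho)/n$, up to logarithmic factors, uniformly over unknown monotone receivers. For time-invariant QPSK systems with $\rho\le4^{d_t}$, no learning rule does better by more than such factors. We have not optimized the logarithms. The optimal rate for $\rho>4^{d_t}$, and the question whether a single maximum-likelihood network attains the optimal KL rate, remain open.

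\appendices
\section{Proof for Lemma~\ref{lem}}\label{app-lemma}
Replacing $(a,\xi,f(t))$ by $(-a,-\xi,f(-t))$ if necessary, we assume that $f$ is nondecreasing. Let $P$, $F$ and $g(t)=\E\varphi(t-a)$ be the law, distribution function and density of $z$. Let $P_n$ be the empirical law of the reference points $z'_m$, let $k(t)=\#\{m:z'_m\le t\}$, and let $\nu$ be the law of $x$.

The norm $\|\cdot\|$ is that of $L^2$ with respect to the law of $a$. For an interval $I$ and a point $t$, put
\begin{align}
\psi_I(b)=\Big(\int_I\varphi(u-b)\,du\Big)^{1/2},\qquad
\chi_I=\frac{\psi_I}{\sqrt{P(I)}},\qquad
\chi_{\{t\}}(b)=\Big(\frac{\varphi(t-b)}{g(t)}\Big)^{1/2},
\end{align}
where the middle definition applies when $I$ has positive length. Then $\|\psi_I\|^2=P(I)$ and $\|\chi_I\|=1$.

The \emph{fiber} $I(x)=f^{-1}(\{x\})$ is an interval or a point, with endpoints $r_-\le r_+$, and
\begin{align}
p(dx|a)=\chi^2_{I(x)}(a)\,\nu(dx).
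\end{align}
Only countably many fibers have positive length, so almost surely no reference point is an endpoint of such a fiber. Hence $k^\pm(x)=k(r_\pm)$ for $\nu$-almost every $x$. We ignore null sets from now on.

\subsection{Local Regularity of the Density}
Suppose that $g(t)\ge1/(2n)$. Bayes' rule gives $\E[e^{\xi^2/2}|z=t]=1/(\sqrt{2\pi}g(t))\le n$. By Jensen's inequality,
\begin{align}\label{postvar}
\E[e^{\xi^2/(2\Lambda)}|z=t]\le e,\qquad \mathrm{Var}(a|z=t)\le\E[\xi^2|z=t]\le2\Lambda .
\end{align}
The function $g$ is entire, and $g(t+\zeta)/g(t)=\E[e^{-\zeta\xi-\zeta^2/2}|z=t]$. For complex $|\zeta|\le c_0/\sqrt\Lambda$ with $c_0\le1$, the exponent has modulus at most $c_0(|\xi|/\sqrt\Lambda+1)$. Using $|e^y-1|\le|y|e^{|y|}$ and~\eqref{postvar}, we can fix $c_0$ so small that
\begin{align}\label{flat0}
|g(t+\zeta)/g(t)-1|\le1/4\qquad\text{for }|\zeta|\le c_0/\sqrt\Lambda .
\end{align}

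Let $\tau=c_0/(5\sqrt\Lambda)\ge1/n$, and let $B$ be the smallest multiple of $\tau$ above $5\sqrt{\rho\Lambda}$. By (A2), both $\Prob(|a|>B)$ and $\Prob(|z|>B)$ are at most $n^{-2}$. Divide $(-B,B]$ into $K\le C\sqrt\rho\,\Lambda\le Cn$ cells $J=(t_J,t_J+\tau]$. Put $\pi_J=P(J)$ and $n_J=nP_n(J)$.

Call $J$ \emph{good} if $\pi_J\ge1/n$ and $n_J\ge1$, and \emph{bad} otherwise. A bad cell has $\pi_J\le\Delta^2$. The union $\mathcal B$ of the bad cells and the two tails therefore satisfies
\begin{align}\label{bad}
P(\mathcal B)\le(K+1)\Delta^2 .
\end{align}

A good cell contains a point where $g=\pi_J/\tau\ge1/n$. So~\eqref{flat0} gives
\begin{align}\label{flat}
|\tau g(t)/\pi_J-1|\le1/4\qquad\text{for complex }|t-t_J|\le4\tau .
\end{align}
In particular, $g\ge3\pi_J/(4\tau)\ge3/(4n)$ on $J^+=[t_J,t_J+2\tau]$.

We have $\partial_t\chi_{\{t\}}(a)=\frac12(a-\E[a|z=t])\chi_{\{t\}}(a)$, and by~\eqref{postvar} its norm is at most $\sqrt\Lambda$ on $J^+$. Thus, for $t,t'\in J^+$,
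\begin{align*}
\|\chi_{\{t\}}-\chi_{\{t'\}}\|\le\sqrt\Lambda\,|t-t'|\le|F(t)-F(t')|/\pi_J .
\end{align*}
For an interval $I$ with endpoints $r_\pm$, the function $\chi_I^2$ is the average of $\chi^2_{\{F^{-1}(u)\}}$ over $u\in[F(r_-),F(r_+)]$. Couple two such averages linearly, and use the joint convexity of $(\sqrt y-\sqrt{y'})^2$. For intervals or points $I,I'\subset J^+$ with endpoints $r_\pm$ and $r'_\pm$, this yields
\begin{align}\label{lip}
\|\chi_I-\chi_{I'}\|\le\max_\pm|F(r_\pm)-F(r'_\pm)|/\pi_J .
\end{align}

\subsection{A Map from Ranks to Amplitudes}
For a good cell, let $F_J(t)=\Prob(z\le t|z\in J)$, with inverse $F_J^{-1}:[0,1]\to[t_J,t_J+\tau]$. For an integer $k$, define $G(k)=-B+\sum_J\Gamma_J(k)$, where
\begin{align}\label{Gdef}
\Gamma_J(k)=\begin{cases}
F_J^{-1}\Big(\cl\Big(\dfrac{k-k(t_J)}{n_J}\Big)\Big)-t_J,&J\text{ good},\\[2mm]
\tau\,\cl(k-k(t_J)),&J\text{ bad}.
\end{cases}
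\end{align}
The map $G$ is nondecreasing, with values in $[-B,B]$. It uses the exact number of reference points in each cell, which prevents errors from spreading between distant modes of $g$.

Fix a good cell $J$. If $k\le k(t_J)$, the terms of $J$ and of all later cells vanish, so $G(k)\le t_J$. If $k>k(t_J)$, all earlier terms equal $\tau$. If in addition $k\le k(t_J)+n_J$, all later terms vanish, so $G(k)=t_J+\Gamma_J(k)\in J$. For larger $k$, we have $G(k)\ge t_J+\tau$. In all cases,
\begin{align}\label{star}
F_J\big(G(k(t))\big)=P_n\big((-\infty,t]\cap J\big)/P_n(J).
\end{align}

For $I=(r_-,r_+]$, put $I^\circ=(G(k(r_-)),G(k(r_+))]$. By~\eqref{star}, $P(I^\circ\cap J)=\pi_JP_n(I\cap J)/P_n(J)$. Therefore
\begin{align*}
\big|\sqrt{P(I^\circ\cap J)}-\sqrt{P_n(I\cap J)}\big|\le\big|\sqrt{\pi_J}-\sqrt{P_n(J)}\big|\le\Delta,
\end{align*}
and so
\begin{align}\label{mass}
\big|\sqrt{P(I^\circ\cap J)}-\sqrt{P(I\cap J)}\big|\le2\Delta .
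\end{align}
Taking $I=(-\infty,t]$ and multiplying by the sum of the two square roots, which is at most $2\sqrt{\pi_J}$, gives
\begin{align}\label{endp}
\pi_J\big|F_J(G(k(t)))-F_J(t)\big|\le4\Delta\sqrt{\pi_J}.
\end{align}

\subsection{An Unnormalized Likelihood}
Estimate the fiber of $x$ by $\hat I(x)=\big(G(k^-(x)),\,G(k^+(x))+1/n\big]$. We construct a weight $w\ge0$ such that
\begin{align}\label{goal}
\int w\,d\nu\le Cn^2,\qquad
\int\big\|\chi_{I(x)}-\sqrt{w(x)}\,\psi_{\hat I(x)}\big\|^2\nu(dx)\le CK\Delta^2 .
\end{align}
Mark the $K+1$ cell boundaries and the smallest reference point of every good cell. We distinguish three kinds of fibers.

\emph{1) Fibers of positive length whose closure contains a marked point.} There are at most $4K+2$ of them. Set $w=1/P(I)$. Such a fiber contributes $1$ to the first integral in~\eqref{goal} and $\|\psi_I-\psi_{\hat I}\|^2$ to the second.

Split $I$ and $I^\circ$ into their parts in the good cells and in $\mathcal B$, and note that $P(\hat I\setminus I^\circ)\le1/n$. The inequality $(\sqrt{\sum y_i}-\sqrt{\sum y_i'})^2\le\sum(\sqrt{y_i}-\sqrt{y_i'})^2$ gives
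\begin{align}\label{split}
\|\psi_I-\psi_{\hat I}\|^2\le\sum_{J\text{ good}}\|\psi_{I\cap J}-\psi_{I^\circ\cap J}\|^2+P(I\cap\mathcal B)+P(I^\circ\cap\mathcal B)+\frac1n .
\end{align}
By~\eqref{star}, a good cell that is contained in $I$, or disjoint from it, contributes zero. At most two other good cells remain. For each of them, \eqref{lip}, \eqref{mass} and~\eqref{endp} give
\begin{align*}
\|\psi_{I\cap J}-\psi_{I^\circ\cap J}\|\le2\Delta+\sqrt{\pi_J}\,\|\chi_{I\cap J}-\chi_{I^\circ\cap J}\|\le6\Delta .
\end{align*}
If one of the two sets is null, \eqref{mass} alone gives this bound. The fibers are disjoint, and so are the sets $I^\circ$, because $G(k(\cdot))$ is nondecreasing. Summing~\eqref{split} and using~\eqref{bad} gives a total of at most $CK\Delta^2$.

\emph{2) Other fibers that lie in a good cell $J$, to the right of its smallest reference point.} Here $k(t_J)<k^\pm\le k(t_J)+n_J$, so $\hat I\subset J^+$. Set $w=1/P(\hat I)\le4n^2/3$, so that $\sqrt w\,\psi_{\hat I}=\chi_{\hat I}$.

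We have $g\le1$ and $1/n\le\Delta\sqrt{\pi_J}$. By~\eqref{endp}, the values of $F$ at corresponding endpoints of $I$ and $\hat I$ thus differ by at most $5\Delta\sqrt{\pi_J}$. Hence~\eqref{lip} gives $\|\chi_I-\chi_{\hat I}\|^2\le25\Delta^2/\pi_J$. These fibers have total mass at most $\pi_J$, so each cell contributes at most $25\Delta^2$.

\emph{3) All remaining fibers.} Each lies in $\mathcal B$, or in the part of a good cell before its smallest reference point. The latter part has $P_n$-mass zero and hence $P$-mass at most $\Delta^2$. Set $w=0$. The contribution equals the total mass, which is at most $(2K+1)\Delta^2$.

This proves~\eqref{goal}.

\subsection{Normalization and Proof of (i) and (ii)}
Let $\mu_0$ be the image under $f$ of the standard Cauchy law, and let $\mu=w\nu+\mu_0/n$. Define
\begin{align}
Z(b)&=\int\big(\psi^2_{\hat I(x)}(b)+n^{-3}\big)\mu(dx),\\
\ell(k^-,k^+,b)&=\ln\Big[\Phi\big(G(k^+)+\tfrac1n-b\big)-\Phi\big(G(k^-)-b\big)+n^{-3}\Big]-\ln Z(b).\label{elldef}
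\end{align}
Then $q(\cdot|b)$ is a probability measure. We have $n^{-4}\le Z\le Cn^2$, so $|\ell|\le C\Lambda$.

With $T=\sqrt{6\Lambda}$, every interval $I$ satisfies
\begin{align*}
|\partial_b\psi_I^2(b)|\le\int_I|t-b|\varphi(t-b)\,dt\le T\psi_I^2(b)+2\varphi(T)\le T\big(\psi_I^2(b)+n^{-3}\big).
\end{align*}
Integrating against $\mu$ gives $|Z'|\le TZ$. Hence $|\partial_b\ell|\le2T$, which proves (i).

The measure $Z(a)q(\cdot|a)$ exceeds $\psi^2_{\hat I}(a)w\nu$ by a measure of mass at most $C/n$. By~\eqref{goal} and Fubini's theorem,
\begin{align*}
\E_a\dH^2\big(p(\cdot|a),Z(a)q(\cdot|a)\big)\le CK\Delta^2 .
\end{align*}
Normalizing the second measure at most doubles $\dH$. Indeed, $\dH(Zq,q)=|\sqrt Z-1|\le\dH(p,Zq)$ by the triangle inequality. Thus $\E_a\dH^2(p(\cdot|a),q(\cdot|a))\le CK\Delta^2$.

Next, $q(\cdot|b)\ge cn^{-6}\mu_0$ for every $b$. Comparing a Gaussian with the Cauchy density gives $p(\cdot|a)\le C(1+a^2)\mu_0$. So
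\begin{align*}
\frac{dp(\cdot|a)}{dq(\cdot|b)}\le Cn^6(1+a^2)\qquad\text{for all }a,b .
\end{align*}
On $\{|a|\le B\}$, inequality~\eqref{klh} bounds the contribution to (ii) by $C\Lambda K\Delta^2$. On $\{|a|>B\}$, the KL divergence is at most $\ln(Cn^6(1+a^2))$. By (A2) and the Cauchy--Schwarz inequality, this event contributes at most $C\Lambda/n$. Since $K\le C\sqrt\rho\,\Lambda$ and $\Delta^2\ge1/n$, part (ii) follows.

\subsection{The Network and Proof of (iii)}
We use the multiplication network of \cite[Lemma~A.2]{sh}, which builds on~\cite{yarotsky}. For each integer $m\ge1$, it has width $6$, depth $m+4$ and parameters bounded by $1$, and it computes the product on $[0,1]^2$ within $2^{-m}$. Affine rescaling extends it to bounded arguments.

The identity $y=y_+-(-y)_+$ carries a number through a layer with $O(1)$ parameters. If we insert one such layer between composed networks, their numbers of nonzero parameters add, up to a constant factor.

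Call $u$ a \emph{piece} if it is holomorphic near the disc $|y|\le2$, real on the real axis, and bounded by $n^3$ on the disc. Its Taylor coefficients are at most $n^32^{-i}$. Truncate the series at degree $\lceil20\Lambda\rceil$ and apply Horner's rule, with multiplications accurate to $n^{-12}$. This computes $u(\cl(y))$ within $n^{-10}$ for all real $y$. The network has constant width, $O(\Lambda^2)$ layers, and parameters bounded by $n^C$.

A function $u$ on $[y_0,y_m]$ is assembled in parallel from the identity
\begin{align}\label{tele}
u(y)=u(y_0)+\sum_{i=1}^m\Big[u\Big(y_{i-1}+(y_i-y_{i-1})\,\cl\Big(\frac{y-y_{i-1}}{y_i-y_{i-1}}\Big)\Big)-u(y_{i-1})\Big].
\end{align}
We check that each function in~\eqref{elldef} consists of $O(K)$ pieces.
\begin{itemize}
\item \emph{The map $G$.} The bad terms of~\eqref{Gdef} are exact ReLU expressions. For a good cell, let $R(\zeta)=\pi_J^{-1}\int_{t_J}^{t_J+\tau\zeta}g$. By~\eqref{flat}, $|R'-1|\le1/4$ on $|\zeta|\le4$. For $|y|<3$, the map $\zeta\mapsto y+\zeta-R(\zeta)$ is therefore a contraction of that disc into itself. Its iterates converge uniformly in $y$, so $R^{-1}$ is holomorphic and bounded by $4$ on $|y|<3$. Hence $F_J^{-1}-t_J=\tau R^{-1}$ is a piece.
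\item \emph{The functions $\Phi$ and $Z$.} We have $|\varphi(t+\mathrm iy)|\le e^2\varphi(t)$ for $|y|\le2$. So on the strip $|\Im b|\le2$, these entire functions are bounded by $C$ and $Cn^2$, respectively. We use~\eqref{tele} with $O(B)$ unit intervals that cover $[-2B-1,2B+1]$.
\item \emph{The logarithm.} On $[n^{-5},n^3]$, we use~\eqref{tele} with $y_i/y_{i-1}=5/4$. This takes $O(\Lambda)$ pieces.
\end{itemize}
Each of these functions is computed within $Cn^{-9}$. The function $\Phi$ is $1$-Lipschitz, and both arguments of the logarithm lie in $[n^{-4},Cn^2]$. The total error in $\ell$ is thus at most $Cn^{-5}\le1/n$. The network has $O(\Lambda^2)$ layers and $O(K\Lambda^2)=O(\sqrt\rho\,\Lambda^3)$ nonzero parameters. This proves (iii). \hfill$\blacksquare$

\section{Proof for Theorem~\ref{th1}}\label{app-approx}
Apply Lemma~\ref{lem} to every branch, and put $b_j=[\tilde a_j(\bs,\bv)]_B$. Consider the auxiliary system in which $(\bs,\bv)$ has its true law and the $x_j$ are conditionally independent with laws $q_j(\cdot|b_j)$. The measures $\mu_j$ do not depend on $\bs$, so its posterior is
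\begin{align}
q(\bs|\bx,\bv)\propto\exp\sum_{j=1}^N\ell_j\big(k_j^-,k_j^+,b_j(\bs,\bv)\big).
\end{align}
By the chain rule, $\DKL(p_o,q)$ is at most the KL divergence between the two joint laws of $(\bs,\bv,\bx)$. That divergence equals $\sum_j\E\,\KL(p_j(\cdot|a_j)\|q_j(\cdot|b_j))$.

By Lemma~\ref{lem}(i) and (A3), replacing $b_j$ by $[a_j]_B$ changes the $j$-th term by at most $C\sqrt\Lambda/n$. Lemma~\ref{lem}(ii) then gives
\begin{align*}
\DKL(p_o,q)\le C\sqrt\rho\,\Lambda^2\sum_j\Delta_j^2 .
\end{align*}

Let $S_{\bt_*}$ run the network of (A3) while carrying the ranks, then apply the $N$ networks of Lemma~\ref{lem}(iii), and add their outputs. It has $O(\Lambda^2)$ layers and at most $C(W_0+N\sqrt\rho\,\Lambda^3)$ nonzero parameters. So $\bt_*\in\Theta(W)$ if $C_0$ and $C_1$ are large enough.

The score differs from $\sum_j\ell_j$ by at most $N/n$. Hence $|\ln p_{\bt_*}-\ln q|\le2N/n$, which is absorbed into the bound above. Finally, $|S_{\bt_*}|\le CN\Lambda$ gives $p_{\bt_*}\ge M^{-1}e^{-CN\Lambda}$. \hfill$\blacksquare$

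\section{Proof for Theorem~\ref{th2}}\label{app-gen}
\emph{The set $\mathcal G$.} The inputs are bounded by $n$, and their dimension is at most $Cn$. There are at most $n^{CW}$ choices of the depth $l$ and of the positions of the nonzero parameters. Fix one choice and put $R=n^{C_0}$. The activations of layer $i$ are bounded by $n(WR)^i$.

Suppose that each nonzero parameter changes by at most $\delta$. The resulting sup-norm changes $\delta_i$ of the layers satisfy $\delta_{i+1}\le WR\delta_i+W\delta n(WR)^i$. The output thus changes by at most $(l+1)W\delta n(WR)^l$, which is at most $1/n$ for some $\delta=e^{-C\Lambda^3}$. Rounding the parameters to a grid of this mesh gives $\mathcal G$, with $\ln|\mathcal G|\le CW\Lambda^3$. Each $\ln p_{\bt}$ is within $2/n$ of some $\ln p_{\bt'}$ with $\bt'\in\mathcal G$.

\emph{The comparison network.} Let $Y=\ln(p_o/p_{\bt})$, evaluated at a random sample. Then $Y\le V$, $\E e^{-Y}\le1$ and $\E Y=\DKL(p_o,p_{\bt})$. For $y\le V$,
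\begin{align}
e^{y/V}-1-y/V\le(3/V)(e^{-y}-1+y).
\end{align}
Indeed, the left side is at most $y^2/V^2$, and $e^{-y}-1+y\ge y^2/(2+y_+)\ge y^2/(3V)$. Therefore $\E e^{Y/V}\le1+4\E Y/V$. By Markov's inequality, with probability at least $1-\eta/2$,
\begin{align}\label{up}
\sum_{m=1}^n\ln\frac{p_o}{p_{\bt}}(\bs_m|\bx_m,\bv_m)\le4n\DKL(p_o,p_{\bt})+V\ln(2/\eta).
\end{align}

\emph{The trained network.} For fixed $\bt'$, we have $\E\sqrt{p_{\bt'}/p_o}=1-\gamma^2(p_o,p_{\bt'})$. Markov's inequality and a union bound show that, with probability at least $1-\eta/2$, all $\bt'\in\mathcal G$ satisfy
\begin{align}\label{low}
n\gamma^2(p_o,p_{\bt'})\le\frac12\sum_{m=1}^n\ln\frac{p_o}{p_{\bt'}}(\bs_m|\bx_m,\bv_m)+\ln\frac{2|\mathcal G|}\eta .
\end{align}
Take $\bt'$ to be the rounding of $\bt_{\cZ}$. Then $J_{\cZ}(\bt')\ge J_{\cZ}(\bt)-\varepsilon_{\mathrm{opt}}-2/n$. Also $\sqrt{p_{\bt_{\cZ}}}\ge e^{-1/n}\sqrt{p_{\bt'}}$, so $\gamma^2(p_o,p_{\bt_{\cZ}})\le\gamma^2(p_o,p_{\bt'})+1/n$. Combining these facts with~\eqref{up} and~\eqref{low} proves~\eqref{gen1}.

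\emph{The ensemble.} Let $p^{(m)}=\sum_{\bt'}\varpi_m(\bt')p_{\bt'}$. The product of the successive predictions telescopes:
\begin{align*}
\prod_{m=1}^np^{(m-1)}(\bs_m|\bx_m,\bv_m)=\frac1{|\mathcal G|}\sum_{\bt'\in\mathcal G}\prod_{m=1}^np_{\bt'}(\bs_m|\bx_m,\bv_m).
\end{align*}
Keep only the term of the rounding of $\bt$, and take logarithms and expectations. This gives
\begin{align*}
\sum_{m=0}^{n-1}\E\DKL(p_o,p^{(m)})\le n\DKL(p_o,p_{\bt})+2+\ln|\mathcal G| .
\end{align*}
Convexity of $\DKL$ in its second argument proves~\eqref{gen2}. \hfill$\blacksquare$

\section{Proofs for Theorem~\ref{th3} and Corollary~\ref{cor1}}\label{app-main}
\emph{Theorem~\ref{th3}.} Apply~\eqref{vc} with a union bound over the $N\le2n$ branches. With probability at least $1-\eta/2$, Theorem~\ref{th1} then gives $\DKL(p_o,p_{\bt_*})\le C\varepsilon_n$. The parameter $\bt_*$ depends only on the system and the reference sample, and it is admissible in Theorem~\ref{th2} with $V=C(d_t+d_r\Lambda)\le CW$. Inequality~\eqref{gen1}, with $\eta/2$ in place of $\eta$, gives~\eqref{main1}. The bounds \eqref{main2} and~\eqref{main3} follow from \eqref{smooth} and~\eqref{err}. Averaging~\eqref{gen2} over the reference set and using $\E\Delta_j^2\le C\Lambda/n$ gives~\eqref{main4}.

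\emph{Corollary~\ref{cor1}.} Let $u_j$ be the distribution function of $x_j$ evaluated at $x_j$. The quantile function recovers $x_j$ from $u_j$ almost surely, so $p_o$ is a function of $(\mathbf u,\bv,\bs)$.

Fix $\varepsilon'>0$. For small $\lambda'$, the bounded score $\ln p_o^{\lambda'}$ has KL error at most $-\ln(1-\lambda')\le\varepsilon'/2$. Finite sums of ridge functions with the bounded activation $\cl$ are dense in $L^1$ of any finite measure~\cite[Theorem~1]{hornik}. Changing a score by $\delta(\bs,\mathbf u,\bv)$ changes the KL error by at most $2\E\sum_{\bs}|\delta|$. Hence there is a fixed bounded ReLU score of $(\mathbf u,\bv,\mathbf e(\bs))$ with KL error at most $\varepsilon'$. It belongs to $\Theta(W)$ for large $n$.

By the Glivenko--Cantelli theorem, $\mathbf k^+/n\to\mathbf u$, and clearly $[\bv]_n\to\bv$. By continuity and bounded convergence, the KL error of this network with the actual inputs has limit at most $\varepsilon'$, almost surely and in mean. Theorem~\ref{th2} applies with a fixed $V$. Since $\varepsilon'$ is arbitrary, $\E\DKL(p_o,\bar p)\to0$ and $\gamma^2(p_o,p_{\bt_{\cZ}})\to0$ in probability. It remains to choose $\lambda$ in~\eqref{smooth} with $2\lambda(2+\ln(M/\lambda))<\varepsilon$. \hfill$\blacksquare$

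\section{Proof for Theorem~\ref{th4}}\label{app-lower}
We take a real channel matrix and the same distortions on the in-phase and quadrature branches. One complex sample then consists of two independent samples of a real $d_r\times d_t$ system with symbols $\pm1$. Summing out the quadrature symbols cannot increase $\gamma$, and the quadrature part of the test observation is part of one more independent sample. So it suffices to prove the bounds for the real system with $2n+1$ samples. We write $n$ for this number, which changes only constants.

We use Assouad's method~\cite{tsybakov} in the following form. Let systems be indexed by binary vectors $\omega$ of length $m$, and let $L_1,\ldots,L_m\ge0$ be losses. Whenever $\omega$ and $\omega'$ differ only in coordinate $i$, suppose that
\begin{itemize}
\item $L_i(\omega,p)+L_i(\omega',p)\ge\epsilon$ for every $p$, and
\item the laws of the training data are within total variation $1/2$.
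\end{itemize}
The expected losses of such a pair then sum to at least $\epsilon/2$. Averaging over $\omega$ gives
\begin{align}\label{assouad}
\max_\omega\E\sum_iL_i(\omega,\hat p)\ge m\epsilon/4 .
\end{align}

We also use a planar fact. Suppose that two vectors in the positive quadrant have norms at least $r_0$ and make an angle $\alpha$. Any line through the origin makes an angle at least $\alpha/2$ with one of them. Their squared distances to the line therefore sum to at least $r_0^2\sin^2(\alpha/2)$.

\subsection{Part (a)}
Let $\bx=\bH\bs+\boldsymbol\xi$ and $\bH=\delta\omega$, where $\omega\in\{\pm1\}^{d_r\times d_t}$. Choose $\delta$ so that
\begin{align*}
\kappa=\|\bH\|_F^2=d_rd_t\delta^2=\min\{\kappa_0,\ d_rd_t/(4n)\},
\end{align*}
with a small constant $\kappa_0\le1/2$. Hoeffding's inequality gives (A2).

Norms and inner products now refer to $L^2$ of the law in which $\bs$ is uniform and $\bx$ is an independent standard normal vector. Put
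\begin{align*}
A=e^{\bx^T\bH\bs-\|\bH\bs\|_2^2/2},\qquad \bar A=\E_{\bs}A,\qquad Y=\sqrt{2^{d_t}\hat p(\bs|\bx)} .
\end{align*}
Then $2\gamma^2=\|\sqrt A-Y\sqrt{\bar A}\|^2$.

With $y=\|\bH\bs\|_2^2/8$, Gaussian integration over $\bx$ and Khintchine's inequality give
\begin{align*}
\big\|\sqrt A-1-\tfrac12\bx^T\bH\bs\big\|^2=\E\big[2+2y-e^{-y}(2+4y)\big]\le4\E y^2\le3\kappa^2/16 .
\end{align*}
Since $\E_{\bs}Y^2=1$, we also have, with an independent copy $\bs'$,
\begin{align*}
\|Y\sqrt{\bar A}-Y\|^2\le\|\bar A-1\|^2=\E e^{\bs^T\bH^T\bH\bs'}-1\le\det\big(\mathbf I-(\bH^T\bH)^2\big)^{-1/2}-1\le\kappa^2 .
\end{align*}
The determinant bound follows from $\cosh t\le e^{t^2/2}$, by replacing $\bs'$ and then $\bs$ with standard normal vectors.

The functions $1$ and $s_ix_j$ are orthonormal. Define $\hat h_{ji}=2\langle Y,s_ix_j\rangle$, which depends only on $\hat p$. Bessel's inequality gives
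\begin{align}\label{bessel}
\tfrac12\|\hat\bH-\bH\|_F\le\big\|Y-1-\tfrac12\bx^T\bH\bs\big\|\le\sqrt2\gamma+2\kappa .
\end{align}
For neighboring $\omega$, the training laws have KL divergence $2n\delta^2\le1/2$, and hence total variation at most $1/2$. Apply~\eqref{assouad} with $L_{ji}=(\hat h_{ji}-h_{ji})^2$ and $\epsilon=2\delta^2$. For some $\omega$, this gives $\E\|\hat\bH-\bH\|_F^2\ge\kappa/2$. By~\eqref{bessel}, $\E\gamma^2\ge\kappa/32-2\kappa^2\ge c\kappa$ for small $\kappa_0$.

\subsection{Part (b)}
The idea is to give every branch many unknown thresholds, each of which is crossed rarely and is informative when it is crossed.

Define $r$ by $Q(r)=0.02/d_r$. Then $2\le r\le C\sqrt{\ln(2d_r)}$ and $\varphi(r)/r\asymp1/d_r$. Put $T=2r+2$. If $\sqrt\rho<T/2$, the claim follows from part (a). Otherwise, let $U$ be the largest power of two with $U\le\min\{2^{d_t-1},2\sqrt\rho/T\}$.

All rows of $\bH$ are equal. One symbol $s_0$ has gain $1/r$, a further $\log_2U$ symbols have gains $T/2,T,2T,\ldots$, and the remaining symbols have gain zero. Thus
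\begin{align*}
a_j=b_i+s_0/r,\qquad b_i=T\big(i-(U-1)/2\big),
\end{align*}
where the \emph{level} $i$ is uniform on $\{0,\ldots,U-1\}$. Since $|a_j|\le\sqrt\rho$, (A2) holds.

Branch $j$ is a quantizer with thresholds $b_i+r+\delta\omega_{ji}$, where $\omega_{ji}\in\{0,1\}$. It outputs the number of thresholds below $z_j$. For a small constant $c_2\le1$, we set
\begin{align*}
\delta^2=c_2r^{-2}\min\{1,Ud_r/n\}.
\end{align*}

\emph{Separation.} Let $\bx^{ji}$ be the output with entry $i+1$ in branch $j$ and $i$ in all other branches. Let $\mathbf u_{ji}(\omega)\in\R^2$ consist of the square roots of the two probabilities $\Prob(\bx=\bx^{ji},\ \text{level}=i,\ s_0=\pm1)$. Let $L_{ji}$ be its squared distance to a line through the origin that contains the vector $\big(\sqrt{\hat p(i,\pm1|\bx^{ji})}\big)_\pm$. Summing out the unused symbols and discarding all other terms gives $2\gamma^2\ge\sum_{j,i}L_{ji}$.

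Given level $i$ and $s_0$, a branch fails to output $i$ with probability at most
\begin{align*}
2Q(r-1/r)\le2e^{3/2}Q(r)\le1/(2d_r).
\end{align*}
Here we used $\varphi(t)/Q(t)\le t+1$ for $t\ge0$. The branches other than $j$ therefore contribute a factor in $[1/2,1]$, which does not depend on $\omega_{ji}$.

Put $y=r+\delta\omega_{ji}\in[r,r+1/r]$. Branch $j$ outputs $i+1$ with probability
\begin{align*}
P_\pm(y)=\int_y^{y'}\varphi(t\mp1/r)\,dt=\varphi(y\mp1/r)\,m_\pm,\qquad
m_\pm=\int_0^{y'-y}e^{-t(y\mp1/r)-t^2/2}dt,
\end{align*}
where $y'\in[r+T,\infty]$ does not depend on $\omega_{ji}$. We have $m_\pm\asymp1/r$, so $P_\pm\asymp1/d_r$. Integrating over $t\le1/r$ shows that $m_+-m_-\ge c/r^3$. Hence
\begin{align*}
\frac d{dy}\ln\frac{P_+}{P_-}=\frac{m_+-m_-}{m_+m_-}\ge\frac cr .
\end{align*}
Both entries of $\mathbf u_{ji}$ are thus of order $(Ud_r)^{-1/2}$, and flipping $\omega_{ji}$ turns this vector by an angle at least $c\delta/r$. The planar fact gives $\epsilon=c\delta^2/(r^2Ud_r)$.

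\emph{Closeness.} Move the threshold $t$ indexed by $(j,i)$ continuously over its range. Given $a_j=a$, only the probabilities of the two adjacent quantizer bins change. Each bin has length at least one, so it has probability at least
\begin{align*}
\int_0^1\varphi(|t-a|+u)\,du\ge c\,\varphi(t-a)/(1+|t-a|).
\end{align*}
The Fisher information about $t$ is therefore at most $C(1+|t-a|)\varphi(t-a)$.

On each side of $t$, the distances $|t-a|$ for successive levels start from at least $r-1/r$ and grow in steps of $T$. Averaging over the level bounds the information by $Cr\varphi(r)/U\le Cr^2/(Ud_r)$. One sample thus has $\dH^2\le C\delta^2r^2/(Ud_r)\le Cc_2/n$ between neighbors. For small $c_2$, the training laws are within total variation $1/2$.

Now~\eqref{assouad}, with $m=Ud_r$, gives risk at least $cr^{-4}\min\{1,Ud_r/n\}$. Since $U\ge c\min\{2^{d_t},\sqrt\rho\}/r$, part (b) follows.

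\subsection{Part (c)}
Let $\Upsilon_+$ and $\Upsilon_-$ be the increasing piecewise linear bijections of $[0,1]$ with a single breakpoint, at $\Upsilon_+(2/3)=1/2$ and $\Upsilon_-(1/3)=1/2$, respectively. Take $K=\lceil Cn\rceil$ with $C$ large, and signs $\omega_i$ for $K\le i<2K$. If $|z|=(i+y)/K$ with $y\in[0,1)$ and $i$ in this range, put
\begin{align*}
f_\omega(z)=\big(i+\Upsilon_{\omega_i\operatorname{sgn}z}(y)\big)/K .
\end{align*}
Elsewhere put $f_\omega(z)=|z|$. This function is Lipschitz and has a single fold at zero.

For $x$ in the left half $A_i$ of $[i/K,(i+1)/K)$, the joint density of $(s,x)$ is
\begin{align*}
\tfrac12\big[(1+\omega_i/3)\varphi(x-s)+(1-\omega_i/3)\varphi(x+s)\big]+O(1/K).
\end{align*}
It is bounded below, and the posterior is $p_o(1|x)=\frac12+\frac{\omega_i}6\tanh x+O(1/K)$. Since $x\in[1,2]$, flipping $\omega_i$ turns the vector of square roots of the two joint densities by an angle at least $c$.

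Let $L_i$ be the integral over $A_i$ of the squared distance from this vector to the line through $\big(\sqrt{\hat p(\pm1|x)}\big)_\pm$. Then $2\gamma^2\ge\sum_iL_i$, and the planar fact gives $\epsilon=c/K$. Samples from neighboring systems can be coupled so that they agree unless $|z|\in[i/K,(i+1)/K)$. This event has probability at most $1/K$, so the training laws are within total variation $n/K\le1/2$. By~\eqref{assouad} with $m=K$, the risk is at least $c$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{samuel} N. Samuel, T. Diskin, and A. Wiesel, ``Learning to detect,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{jeon} Y.-S. Jeon, S.-N. Hong, and N. Lee, ``Blind detection for MIMO systems with low-resolution ADCs using supervised learning,'' in \emph{Proc. IEEE ICC}, 2017.
\bibitem{viterbinet} N. Shlezinger, N. Farsad, Y. C. Eldar, and A. J. Goldsmith, ``ViterbiNet: A deep learning based Viterbi algorithm for symbol detection,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, 2020.
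\bibitem{gao} D. Gao, Q. Guo, G. Liao, Y. C. Eldar, Y. Li, Y. Yu, and B. Vucetic, ``Signal detection in MIMO systems with hardware imperfections: Message passing on neural networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~23, 2024.
\bibitem{hu} Q. Hu, F. Gao, H. Zhang, G. Y. Li, and Z. Xu, ``Understanding deep MIMO detection,'' arXiv:2105.05044, 2021.
\bibitem{yi} Y. Yi, X. Yi, W. Wang, X. Li, and S. Jin, ``Data-driven deep MIMO detection: Network architectures and generalization analysis,'' arXiv:2602.20178, 2026.
\bibitem{weinberger} N. Weinberger, ``Generalization bounds and algorithms for learning to communicate over additive noise channels,'' arXiv:2111.08253, 2021.
\bibitem{tsvieli} A. Tsvieli and N. Weinberger, ``Learning maximum margin channel decoders,'' arXiv:2203.06615, 2022.
\bibitem{bos} T. Bos and J. Schmidt-Hieber, ``Convergence rates of deep ReLU networks for multiclass classification,'' \emph{Electron. J. Statist.}, vol.~16, 2022.
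\bibitem{yara} A. Yara and Y. Terada, ``Nonparametric logistic regression with deep learning,'' arXiv:2401.12482, 2024.
\bibitem{zhou} T.-Y. Zhou and X. Huo, ``Classification of data generated by Gaussian mixture models using deep ReLU networks,'' arXiv:2308.08030, 2023.
\bibitem{lin} Y. Lin and Y. Jeon, ``Discriminant analysis through a semiparametric model,'' \emph{Biometrika}, vol.~90, 2003.
\bibitem{mai} Q. Mai and H. Zou, ``Sparse semiparametric discriminant analysis,'' arXiv:1304.4983, 2013.
\bibitem{zhao} Y. Zhao and M. Wegkamp, ``Semiparametric Gaussian copula classification,'' arXiv:1411.2944, 2014.
\bibitem{chung} H. C. Chung, Y. Ni, and I. Gaynanova, ``Sparse semiparametric discriminant analysis for high-dimensional zero-inflated data,'' arXiv:2208.03734, 2022.
\bibitem{hoff} P. D. Hoff, ``Extending the rank likelihood for semiparametric copula estimation,'' \emph{Ann. Appl. Statist.}, vol.~1, 2007.
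\bibitem{hoffbasu} P. Hoff and S. Basu, ``Extended rank regression for all ordinal data,'' arXiv:2607.25006, 2026.
\bibitem{birge} L. Birg\'e and P. Massart, ``Minimum contrast estimators on sieves: Exponential bounds and rates of convergence,'' \emph{Bernoulli}, vol.~4, 1998.
\bibitem{foster} D. J. Foster and A. Krishnamurthy, ``Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{lecun} Y. LeCun, S. Chopra, R. Hadsell, M. Ranzato, and F. J. Huang, ``A tutorial on energy-based learning,'' 2006.
\bibitem{yangbarron} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi, ``Theory of classification: A survey of some recent advances,'' \emph{ESAIM Probab. Statist.}, vol.~9, 2005.
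\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{zhang} T. Zhang, ``From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, 2006.
\bibitem{li} Z. Li, Y. Zhang, and S. Arora, ``Why are convolutional nets more sample-efficient than fully-connected nets?'' arXiv:2010.08515, 2020.
\bibitem{sh} J. Schmidt-Hieber, ``Nonparametric regression using deep neural networks with ReLU activation function,'' \emph{Ann. Statist.}, vol.~48, 2020, with supplement.
\bibitem{yarotsky} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Netw.}, vol.~94, 2017.
\bibitem{hornik} K. Hornik, ``Approximation capabilities of multilayer feedforward networks,'' \emph{Neural Netw.}, vol.~4, 1991.
\end{thebibliography}
\end{document}
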